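# On the Decidability of Characterising Description Logic Concepts by Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept is finitely characterised under an ontology if finitely many labelled models of the ontology distinguish it from every inequivalent concept. Ten Cate, Koudijs and Ozaki showed that every $\mathcal{EL}$ concept has such a characterisation under a DL-Lite ontology, and asked about other ontology languages. We prove that, once the ontology may use disjunction, it is undecidable whether an $\mathcal{EL}$ concept has a finite characterisation. It is also undecidable whether $\mathcal{EL}$ is learnable with membership queries under the ontology. Adding disjunction to the concept language restores decidability of the first problem, even with inverse roles and under arbitrary $\mathcal{ALCI}$ ontologies. We obtain a complete decidability classification for $\mathcal{EL}$, $\mathcal{ELI}$, $\mathcal{ELU}$ and $\mathcal{ELIU}$ concepts under $\mathcal{ELI}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCI}$ ontologies.

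## 1 Introduction

One way to explain a concept to a domain expert is to show objects that belong to it and objects that do not. Ideally, these examples leave only one candidate concept, in which case they form a *finite characterisation*. If the domain is described by an ontology, the examples should also respect that ontology.

Ten Cate, Koudijs and Ozaki [2024] made this precise by taking finite models of the ontology as examples. Under DL-Lite ontologies, they proved that finite characterisations always exist for $\mathcal{EL}$, and can fail to exist once inverse roles, universal restrictions or counting are added to the concept language. They left other ontology languages for future work. A new difficulty appears when the ontology contains a disjunction.

**Example 1.1.** Consider an ontology for bus lines, consisting of
$$\mathsf{Stop}\sqsubseteq(\mathsf{Covered}\sqcup\mathsf{Open})\sqcap\exists\mathsf{next}.\mathsf{Stop}.$$
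One positive example cannot convey the concept $\mathsf{Stop}$, since it also satisfies $\mathsf{Covered}$ or $\mathsf{Open}$. Within $\mathcal{EL}$, two are enough: a covered stop and an open stop, each its own successor. An $\mathcal{EL}$ concept true in both mentions only $\mathsf{Stop}$ and $\mathsf{next}$, and so follows from $\mathsf{Stop}$. Suitable negative examples complete the characterisation.

Within $\mathcal{ELU}$, which adds $\sqcup$, no finite number is enough. Given $m$ positive examples, choose $n$ with $2^n>m$, and read off from each example one pattern of $n$ consecutive covered or open stops. The disjunction $D$ of these patterns does not follow from $\mathsf{Stop}$, but the examples cannot tell $\mathsf{Stop}$ from $\mathsf{Stop}\sqcap D$.

We would like a test that tells us when a concept can be conveyed by examples. The *characterisability problem* for a concept language $\mathcal L$ takes an ontology $\mathcal O$, a finite signature $\Sigma$ and a concept $C\in\mathcal L[\Sigma]$. It asks whether $C$ has a finite characterisation w.r.t. $\mathcal L[\Sigma]$ under $\mathcal O$. We write $\mathcal L(\mathbf O)$ for the language generated by a set $\mathbf O$ of constructors, where $-$ stands for inverse roles.

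**Theorem 1.1.** *Let $\{\exists,\sqcap,\top\}\subseteq\mathbf O\subseteq\{\exists,-,\sqcap,\sqcup,\top,\bot\}$.*

1. *If $\sqcup\in\mathbf O$, then characterisability for $\mathcal L(\mathbf O)$ under $\mathcal{ALCI}$ ontologies is decidable.*
2. *Otherwise it is undecidable, and no computable function of the input bounds the size of a smallest characterisation.*

Thus it is the weaker concept languages that have the undecidable problem. In our reductions, $C$ is a concept name and $\Sigma$ is the full signature of the ontology.

The next result concerns the language as a whole. It shows that the ontologies to which the positive result of ten Cate et al. extends have no effective description.

**Theorem 1.2.** *Given an $\mathcal{ELU}$ ontology $\mathcal O$, it is undecidable*

1. *whether $\mathcal{EL}$ admits finite characterisations under $\mathcal O$;*
2. *whether $\mathcal{EL}$ is exactly learnable with membership queries under $\mathcal O$.*

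*This holds even if every inclusion in $\mathcal O$ has a concept name on its left-hand side.*

Finally, we determine the effect of restricting the ontology language.

**Theorem 1.3.** *Let $\mathbf O$ be as in Thm. 1.1.*

1. *Under $\mathcal{ELI}_\bot$ ontologies, characterisability for $\mathcal L(\mathbf O)$ is decidable. If $-\notin\mathbf O$, a finite characterisation always exists.*
2. *Under $\mathcal{ALC}$ ontologies, it is decidable if and only if $\mathbf O$ contains $\sqcup$ or $-$.*

| Concepts | $\mathcal{ELI}_\bot$ ontologies | $\mathcal{ALC}$ ontologies | $\mathcal{ALCI}$ ontologies |
|---|---|---|---|
| $\mathcal{EL}$ | always characterisable | **undecidable** | **undecidable** |
| $\mathcal{ELI}$ | decidable | decidable | **undecidable** |
| $\mathcal{ELU}$ | always characterisable | decidable | decidable |
| $\mathcal{ELIU}$ | decidable | decidable | decidable |

*Figure 1: Summary of Thm. 1.1 and Thm. 1.3.*

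**Outline.** Section 2 sets up the framework. Section 3 presents the decision procedures, Section 4 the negative results, and Section 5 the consequences for learning. Full proofs are in the appendix.

**Related Work.** The closest work is [ten Cate et al., 2024], which builds on the ontology-free results of ten Cate and Dalmau [2022]. If examples are ABoxes, read under certain-answer semantics, then $\mathcal{ELI}$ concepts can be characterised under DL-Lite ontologies [Funk et al., 2022] and even under $\mathcal{ALCHI}$ ontologies [Jung et al., 2024]. The difference from our setting is that an ABox can leave a disjunction unresolved, while a model cannot. Funk et al. [2026] study characterisations of ontologies themselves.

Jung et al. [2020] use products and simulations to study least common subsumers, and prove undecidability for $\mathcal{ELI}$. There the objects to be generalised are given, whereas we ask whether suitable examples exist. Our use of critical trees is in the spirit of the automata constructions for finite bases of fitting queries in [ten Cate et al., 2023], although our trees are infinite. Hernich [2012] decides the existence of finite universal models for guarded rules. Those models are universal for all conjunctive queries, which is more than a positive example needs to be.

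Our undecidability proof uses the shift graphs of Erdős and Hajnal [1968]. It is related to the undecidability results on colouring automatic graphs in [Barceló et al., 2023] and [arXiv:2612.50703]. We do not use those results and make no new claim about that problem. Our task is to find a graph that an ontology can enforce, and to control all the concepts that do not encode vertices.

## 2 Basic Definitions and Framework

**Concept and Ontology Languages.** We use the standard syntax and semantics of description logics. A signature $\Sigma=(\Sigma_{\mathsf C},\Sigma_{\mathsf R})$ consists of finitely many concept and role names, and $\mathcal L[\Sigma]$ is the restriction of $\mathcal L$ to $\Sigma$. We have $\mathcal{EL}=\mathcal L(\exists,\sqcap,\top)$. The letters $\mathcal I$ and $\mathcal U$ and the subscript $\bot$ add $-$, $\sqcup$ and $\bot$. An $\mathcal L$ ontology is a finite set of inclusions between $\mathcal L$ concepts. Up to equivalence, the DL-Lite ontologies of [ten Cate et al., 2024] are $\mathcal{ELI}_\bot$ ontologies.

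Unless stated otherwise, $\mathbf O$ is as in Thm. 1.1, $\mathcal O$ is an $\mathcal{ALCI}$ ontology, and "concept" means $\mathcal L(\mathbf O)[\Sigma]$ concept. A concept $D$ *follows from* $C$ if $\mathcal O\models C\sqsubseteq D$.

**Labelled Examples and Finite Characterisations.** An *example* is a pair $(\mathcal I,d)$, where $\mathcal I$ is a finite model of $\mathcal O$ and $d$ is an element. A concept *fits* $(E^+,E^-)$ if it is true in all examples in $E^+$ and false in all examples in $E^-$. A *finite characterisation* of $C$ is a pair of finite sets of examples that is fitted by exactly the concepts equivalent to $C$ under $\mathcal O$. A language $\mathcal L$ *admits finite characterisations under* $\mathcal O$ if, for every $\Sigma$, every concept in $\mathcal L[\Sigma]$ has one.

**Simulations and Trees.** Let $\mathbf R$ consist of the role names in $\Sigma$, together with their inverses if $-\in\mathbf O$. A *structure* is a pointed interpretation, considered over $\Sigma$. Homomorphisms between structures preserve the point. We call $v$ an *$S$-neighbour* of $u$ if $(u,v)$ belongs to the role $S$.

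A *simulation* is a relation $Z$ such that, whenever $uZv$, every name in $\Sigma_{\mathsf C}$ true at $u$ is true at $v$, and for each $S\in\mathbf R$, every $S$-neighbour of $u$ is related to an $S$-neighbour of $v$. We write $e\preceq e'$ if a simulation relates the two points. Structures are *equivalent*, written $e\equiv e'$, if $e\preceq e'\preceq e$.

A *tree* is a structure on a finitely branching rooted tree, possibly infinite, in which each child is attached to its parent by exactly one role from $\mathbf R$ and there are no other edges. The subtree of $T$ at $u$ is $T_u$. A tree is *rigid* if its only endomorphism is the identity. It is *regular* if it has finitely many subtrees up to isomorphism, and it is then presented by the finite graph of these subtrees.

We use the following standard facts without further mention.

- Simulations preserve concepts.
- If $e\not\preceq e'$ and $e'$ is finitely branching, then some $\sqcup$-free concept is true in $e$ and false in $e'$.
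- For a tree $T$, we have $T\preceq e$ iff $T$ maps homomorphically to $e$.
- A $\sqcup$-free concept is true in a direct product iff it is true in every factor.

**Types.** Fix $\mathcal O$, $\Sigma$ and $C$, and read $\forall$ as $\neg\exists\neg$. Let $\mathsf{cl}$ consist of $\Sigma_{\mathsf C}$ and the subconcepts of $\mathcal O$ and $C$. The *type* $\mathsf{tp}(d)$ of an element $d$ is the set of members of $\mathsf{cl}$ true at $d$.

The finite interpretation $\mathcal K$ has as its elements the types realised in models of $\mathcal O$. A concept name holds at $t$ iff it belongs to $t$. There is an $R$-edge from $t$ to $t'$ iff some model of $\mathcal O$ has an $R$-edge between elements of these types. Standard $\mathcal{ALCI}$ reasoning computes $\mathcal K$. From now on, "type" means an element of $\mathcal K$.

**Lemma 2.1.** *Let $\lambda$ be an edge-preserving map from an interpretation $\mathcal J$ to $\mathcal K$. Suppose that each $x$ satisfies exactly the concept names in $\lambda(x)$, and that for each $\exists S.D\in\lambda(x)$ it has an $S$-neighbour $y$ with $D\in\lambda(y)$. Then $\mathsf{tp}(x)=\lambda(x)$ for all $x$, and $\mathcal J\models\mathcal O$. In particular, $\mathcal K\models\mathcal O$.*

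A non-empty finite set $E$ of positive examples for $C$ is *complete* if every concept true in all members of $E$ follows from $C$. The next lemma shows that only positive examples matter. Its negative examples are essentially the split-partners of [Jung et al., 2024].

**Lemma 2.2.** *A concept that is unsatisfiable under $\mathcal O$ has a finite characterisation. A satisfiable concept has one iff it has a complete set of positive examples. In both cases, the pairs $(\mathcal K,t)$ with $C\notin t$ suffice as negative examples.*

We therefore assume that $C$ is satisfiable under $\mathcal O$. We need three classical results. Here MSO is monadic second-order logic over the full $k$-ary tree, for finite $k$.

**Theorem 2.3.** *The following results are known.*

1. *Satisfiability of MSO formulas is decidable, and a satisfiable formula has a computable regular satisfying assignment. In particular, MSO-definable sets of nodes of a regular tree are effectively regular [Rabin, 1969; 1972].*
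2. *It is decidable whether an MSO formula has finitely many satisfying assignments [Niwiński, 1991].*
3. *It is decidable whether a deterministic pushdown automaton accepts a regular language [Stearns, 1967].*

## 3 Deciding the Existence of Finite Characterisations

With disjunction in the concept language, a complete set must represent every minimal model of $C$. We first decide whether there are finitely many of these. We then decide whether each can be replaced by a finite one.

### 3.1 Counting the Minimal Models

A *requirement* of a type $t$ is a concept $\exists S.D\in t$ with $S\in\mathbf R$. A *witness* for it is an $S$-neighbour of $t$ in $\mathcal K$ that contains $D$. A *generator for $t$* is a tree $G$ with an assignment $\lambda$ of types to its nodes, such that:

- the root has type $t$;
- each node $x$ is labelled by $\lambda(x)\cap\Sigma_{\mathsf C}$;
- for each requirement $\exists S.D$ of $\lambda(x)$, the node $x$ has one $S$-child whose type is a witness, and it has no other children.

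A *generator for $C$* is a generator for a type containing $C$.

**Lemma 3.1.** *Every pointed model of $\mathcal O$ and $C$ receives a homomorphism from a generator for $C$. Conversely, if a generator for $C$ maps to a structure $e$, then $e'\preceq e$ for some pointed model $e'$ of $\mathcal O$ and $C$, which is finite if $e$ is.*

**Lemma 3.2.** *A non-empty finite set $E$ of positive examples is complete iff every generator $G$ for $C$ satisfies:*

1. *$e\preceq G$ for some $e\in E$, in the case $\sqcup\in\mathbf O$;*
2. *$\prod E\preceq G$, in the case $\sqcup\notin\mathbf O$.*

*Both conditions are decidable for every non-empty finite set $E$ of finite structures.*

Hence a finite characterisation can be found by search whenever it exists. The difficulty is to detect that none exists.

Minimality involves comparing two infinite trees, which MSO cannot do directly. We replace it by a condition that can be checked on one tree.

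**Definition 3.3.** A tree $T$ is *critical* if some generator for $C$ maps to $T$, and every homomorphism $h:G\to T$ from a generator for $C$ has a *section*, that is, a homomorphism $s:T\to G$ with $h\circ s=\mathrm{id}$.

**Lemma 3.4.** *Let $\sqcup\in\mathbf O$, and let $E$ be an inclusion-minimal complete set. Then each member of $E$ is equivalent to a critical tree, and each critical tree is equivalent to a member of $E$.*

**Proposition 3.5.** *Critical trees are rigid. It is decidable whether there are finitely many of them up to isomorphism. If so, they are regular and can be computed.*

### 3.2 Replacing Infinite Trees by Finite Examples

Without inverse roles, a regular tree is equivalent to the finite graph of its subtrees. With inverse roles this fails. For instance, every finite structure that simulates the infinite forward $R$-path has a walk with more backward than forward steps, and the path has no such walk from its root. This is the obstruction found in [ten Cate et al., 2024].

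**Theorem 3.6.** *It is decidable whether a given rigid regular tree is equivalent to a finite structure.*

For the rest of this subsection, assume $-\in\mathbf O$. For nodes of a tree $T$, write $u\preceq v$ for $(T,u)\preceq(T,v)$. The *index* of $T$ is the number of equivalence classes of nodes.

**Lemma 3.7.** *A rigid tree $T$ is equivalent to a finite structure iff it has finite index. Moreover, if $T\equiv F$, then every node of $T$ is equivalent to an element of $F$.*

Write $\ell(u)$ for the set of labels of $u$. A walk $v_0,\dots,v_n$ *matches* a path $u_0,\dots,u_n$ if corresponding steps have the same role and $\ell(u_i)\subseteq\ell(v_i)$ for all $i$.

**Definition 3.8.** A regular tree is *tame* if the following hold.

- **(T1)** If $c$ is an $S$-child of $u$ and $x\ne c$ is an $S$-neighbour of $u$, then $\ell(c)\not\subseteq\ell(x)$.
- **(T2)** If $\ell(u)\subseteq\ell(v)$ and $c$ is an $S$-child of $u$, then $v$ has an $S$-neighbour $x$ with $\ell(c)\subseteq\ell(x)$.
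- **(T3)** If $n\ge2$, the walk $v_0,\dots,v_n$ matches a path $u_0,\dots,u_n$ that ascends towards the root, and $v_0=v_2$, then $\ell(u_n)\subsetneq\ell(v_n)$.

**Lemma 3.9.** *A rigid regular tree can be effectively relabelled, over a new set of concept names, so that it becomes tame and its index is unchanged.*

**Proposition 3.10.** *It is decidable whether a tame tree has finite index.*

The main difficulty is that a matching walk can go down the tree and come back, using the tree as a stack. By (T3), once it turns back, it stays among nodes with strictly larger labels. By induction, the part of the tree formed by those nodes can be replaced by a finite automaton. What remains is a regularity question for a deterministic pushdown automaton.

Combining the two subsections gives the main decidability result.

**Theorem 3.11.** *If $\sqcup\in\mathbf O$, then characterisability under $\mathcal{ALCI}$ ontologies is decidable.*

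### 3.3 Restricted Ontology Languages

**Theorem 3.12.** *Let $\mathcal O$ be an $\mathcal{ELI}_\bot$ ontology.*

1. *A $\sqcup$-free concept has a finite characterisation w.r.t. $\mathcal L(\mathbf O)[\Sigma]$ iff it has one w.r.t. $\mathcal L(\mathbf O\cup\{\sqcup\})[\Sigma]$. In that case, one positive example suffices.*
2. *If $-\notin\mathbf O$, then every concept has a finite characterisation.*

In particular, it is decidable whether an $\mathcal{ELI}$ concept has a finite canonical model under an $\mathcal{ELI}_\bot$ ontology, that is, a finite pointed model satisfying exactly its $\mathcal{ELI}$ consequences.

**Theorem 3.13.** *If $-\in\mathbf O$ and $\sqcup\notin\mathbf O$, then characterisability under $\mathcal{ALC}$ ontologies is decidable.*

## 4 Negative Results

Suppose that $D\sqcup D'$ follows from $C$, while neither disjunct does. A complete set must refute both $D$ and $D'$, and no single example can do so. The examples therefore colour a graph whose vertices are concepts. We construct such a graph that has infinite chromatic number if a given machine accepts, and has a finite colouring with regular colour classes if it rejects.

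### 4.1 A Graph of Path Concepts

Let $M$ be a deterministic Turing machine with a one-way infinite tape, started on the empty input in a non-halting state. The machines that accept and the machines that halt and reject are recursively inseparable.

Encode configurations in the usual way, as words over an alphabet $\Gamma$, allowing trailing blanks. The sets $\mathit{Init},\mathit{Acc}\subseteq\Gamma^+$ of initial and accepting configurations are regular. So is the successor relation $\mathit{Step}\subseteq(\Gamma\times\Gamma)^+$ between configurations of equal length.

We use the members of $\Lambda=(\Gamma\times\mathbb Z_3)\cup\{\Box,\sharp,\dashv\}$ as concept names. We call $i$ the *tag* of $(a,i)$, and write $c^{(i)}$ for the word $c\in\Gamma^*$ with all letters tagged by $i$. A *probe* is a word $w$ over $\Lambda$ such that:

- **(P1)** $\dashv$ occurs exactly once, at the end;
- **(P2)** each tag equals the number of occurrences of $\sharp$ to its right, modulo 3;
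- **(P3)** if $\sharp$ occurs, then the word between the last $\sharp$ and $\dashv$ is $c^{(0)}$ for some $c\in\mathit{Init}$.

The set of probes is regular and closed under non-empty suffixes. A probe $w=w_1\cdots w_n$ gives the concept
$$D_w=\exists R.(w_1\sqcap\exists R.(w_2\sqcap\cdots\exists R.w_n)).$$

For $u\in\Lambda^*$ and $v\in(2^\Lambda)^*$, write $u\lhd v$ if they have equal length and $u_j\in v_j$ for all $j$. For $i\in\mathbb Z_3$, a *final block* and a *step block* are, respectively, words of the form
$$\{\Box,(c_1,i)\}\cdots\{\Box,(c_n,i)\}\qquad\text{with }c\in\mathit{Acc},$$
$$\{(c_1,i),(c'_1,i+1)\}\cdots\{(c_n,i),(c'_n,i+1)\}\qquad\text{with }(c,c')\in\mathit{Step}.$$
Let $V$ be the regular language
$$\{\Box\}^*\ \{\Box,\sharp\}\ (\text{final block})\ \big(\{\sharp\}\ (\text{step block})\big)^*,$$
where each set in braces is a single letter. Let $V'$ be the set of suffixes of words in $V$, including the empty word.

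A probe *stops at* $v$ if it is $u\,{\dashv}$ with $u\lhd v$. It *passes* $v$ if it is $u\,\sharp\,c^{(0)}{\dashv}$ with $u\lhd v$ and $c\in\Gamma^*$.

Intuitively, a probe lists configurations of several independent copies of $M$. Going from a probe that stops at $v$ to one that passes $v$ advances each copy by one step and starts a new copy. Only an accepting copy can be erased. The tags prevent a probe from mixing the two configurations in a step block.

A set $B\subseteq V'$ *avoids* a probe $w$ if it contains every $v\in V'$ at which $w$ stops, and no $v$ that $w$ passes.

**Lemma 4.1.**

1. *If $M$ accepts, then for every colouring of the probes with finitely many colours, there are $v\in V$ and probes $w,w'$ of the same colour such that $w$ stops at $v$ and $w'$ passes $v$.*
2. *If $M$ rejects, then there are regular sets $B_0,\dots,B_m\subseteq V'$ such that every probe is avoided by one of them.*

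### 4.2 The Ontology

Take a complete deterministic automaton for $V$ over $\Xi=2^{\Lambda\setminus\{\dashv\}}$. Let $q_0$ be its initial state and $\delta$ its transition function, and assume that all states are reachable.

Let $P$ be the set of words over $2^\Lambda$ that have no prefix $z$ with $w\lhd z$ for a probe $w$. This language is regular and prefix-closed. Take a partial deterministic automaton for it, with initial state $p_0$ and all states accepting.

We use the states of both automata as fresh concept names, and let a set of names stand for its conjunction. The ontology $\mathcal O_M$ consists of
$$
\begin{aligned}
q&\sqsubseteq\mathsf{All}\sqcup\Big(p_0\sqcap H_q\sqcap\mathop{\sqcap}_{X\in\Xi}\exists R.(X\sqcap\delta(q,X))\Big),\\
p&\sqsubseteq\exists R.(X\sqcap p'),\\
\mathsf{All}&\sqsubseteq\Lambda\sqcap\exists R.\mathsf{All},\\
\mathsf{Tail}&\sqsubseteq(\Gamma\times\{0\})\sqcap{\dashv}\sqcap\exists R.\mathsf{Tail}.
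\end{aligned}
$$
Here $q$ ranges over the states of the first automaton and $(p,X,p')$ over the transitions of the second. We put
$$H_q=\exists R.\big((\sharp\sqcup{\dashv})\sqcap\exists R.\mathsf{Tail}\big)$$
if $q$ is accepting, and $H_q=\top$ otherwise.

The disjunction in $H_q$ produces the edges of the graph. The conjunct $p_0$ ensures that, among concepts over $\Lambda$, it is enough to refute the $D_w$. The alternative $\mathsf{All}$ lets one further example refute the concepts that mention auxiliary names.

**Lemma 4.2.**

1. *If $w$ stops at $v\in V$ and $w'$ passes $v$, then $\mathcal O_M\models q_0\sqsubseteq D_w\sqcup D_{w'}$.*
2. *For each state $q$ and regular $B\subseteq V'$, there is an example $e_{q,B}$ that refutes $D_w$ whenever $B$ avoids $w$. Its point satisfies exactly the names $q$ and $p_0$, no element satisfies $\mathsf{All}$, and every element has an $R$-successor.*

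**Theorem 4.3.** *If $M$ accepts, then $q_0$ has no finite characterisation under $\mathcal O_M$ w.r.t. any language containing $q_0$ and all concepts $q_0\sqcap D_w$. If $M$ rejects, then $\mathcal{EL}_\bot$ admits finite characterisations under $\mathcal O_M$.*

The reduction extends to universal restrictions, number restrictions $\ge k\,S.D$ with $k\ge1$, and inverse roles.

**Theorem 4.4.** *Let $\{\exists,\sqcap\}\subseteq\mathbf O$. Characterisability for $\mathcal L(\mathbf O)$ is undecidable*

1. *under $\mathcal{ELU}$ ontologies, if $\mathbf O\subseteq\{\forall,\exists,\ge,\sqcap,\top,\bot\}$;*
2. *under $\mathcal{ELIU}$ ontologies, if $\mathbf O\subseteq\{\exists,\ge,-,\sqcap,\top,\bot\}$.*

## 5 Summary and Discussion

We have determined, for each combination in Figure 1, whether one can decide that a concept can be conveyed by finitely many models of an ontology. Undecidability arises only when the ontology has disjunction and the concept language lacks it. Lemma 3.2 indicates why. With disjunction, each minimal model needs an example of its own, and minimal models can be counted. Without it, the examples act jointly through their product, and choosing them becomes a colouring problem.

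**Repercussions for Exact Learnability.** Ten Cate et al. [2024] suggested studying learners whose membership queries must satisfy the ontology. Say that $\mathcal L$ is *exactly learnable with membership queries under $\mathcal O$* if a deterministic algorithm, given $\Sigma$, identifies every target in $\mathcal L[\Sigma]$ up to equivalence under $\mathcal O$ and halts, after asking for the labels of finitely many examples.

**Proposition 5.1.** *For $\mathbf O$ as in Thm. 1.1 and every $\mathcal{ALCI}$ ontology $\mathcal O$, the language $\mathcal L(\mathbf O)$ is exactly learnable with membership queries under $\mathcal O$ iff it admits finite characterisations under $\mathcal O$.*

**Open questions.** We have not determined the complexity of the decidable cases. In particular, our proof of Thm. 3.6 gives no elementary bound. We do not know whether one can decide that *all* $\mathcal{ELU}$ concepts are characterisable under a given ontology. Ontologies with role inclusions also remain to be treated, as do the fragments of $\mathcal{ALCQI}$ outside Thm. 1.1 and Thm. 4.4.

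## A Proofs of Section 2

**Proof of Lemma 2.1.** By induction on $D\in\mathsf{cl}$, we show that $D$ holds at $x$ iff $D\in\lambda(x)$. Names and Boolean operators are immediate. If $\exists S.D\in\lambda(x)$, the hypothesis supplies a suitable neighbour. Conversely, suppose an $S$-neighbour $y$ of $x$ satisfies $D$. Then $D\in\lambda(y)$, and the edge $(\lambda(x),\lambda(y))$ is realised in some model, so $\exists S.D\in\lambda(x)$. Since every type respects the inclusions of $\mathcal O$, we get $\mathcal J\models\mathcal O$. ∎

**Proof of Lemma 2.2.** Let $(E^+,E^-)$ characterise a satisfiable $C$. We may assume $E^+\neq\emptyset$, by adding $(\mathcal K,t)$ for some $t$ containing $C$. If $D$ holds throughout $E^+$, then $C\sqcap D$ fits, so $D$ follows from $C$.

Conversely, let $E^-=\{(\mathcal K,t):C\notin t\}$. For every model $\mathcal I$ of $\mathcal O$, the map $\mathsf{tp}$ is a homomorphism to $\mathcal K$. If an element $d$ satisfies $D\sqcap\neg C$, then $D$ holds in $(\mathcal K,\mathsf{tp}(d))\in E^-$. So $C$ follows from every concept that is false throughout $E^-$. The other implication is supplied by a complete set, or is trivial if $C$ is unsatisfiable. ∎

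## B Proofs of Section 3

**Proof of Lemma 3.1.** For the first claim, start at the point of the model and repeatedly choose a neighbour for each requirement.

For the second, let $h:G\to e$. Take the image of the nodes and edges of $G$ under $x\mapsto(h(x),\lambda(x))$, and label each pair $(a,t)$ by the concept names in $t$. Add a disjoint copy of $\mathcal K$. For each role $S\notin\mathbf R$ and each $(t,t')\in S^{\mathcal K}$, add an $S$-edge from every pair $(a,t)$ to $t'$. By Lemma 2.1, this is a model of $\mathcal O$, and the image of the root satisfies $C$. No role in $\mathbf R$ leads from a pair into the copy of $\mathcal K$. Hence $(a,t)\mapsto a$ is a simulation into $e$. ∎

**Proof of Lemma 3.2.** If the relevant condition holds, a concept true throughout $E$ is true in every generator for $C$. By Lemma 3.1, it follows from $C$.

Suppose the condition fails for $G$. In case 1, choose for each $e\in E$ a concept true in $e$ and false in $G$, and take their disjunction. In case 2, choose a concept true in $\prod E$ and false in $G$. By Lemma 3.1, applied to the identity on $G$, this concept does not follow from $C$.

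For decidability, index the children in a generator by their requirements. Generators then form an MSO-definable class. For a finite structure $e$, the statement $e\preceq G$ is expressed with one set variable per element of $e$. Apply Thm. 2.3(1). ∎

**Proof of Lemma 3.4.** By minimality and Lemma 3.2, distinct members of $E$ are incomparable. Let $e\in E$ and choose a generator $G\preceq e$ for $C$. Some member of $E$ is below $G$, and it must be $e$. Thus $e\equiv G$.

Consider the parent-closed subsets $T$ of $G$ such that $G$ maps to the tree induced by $T$. A homomorphism never increases depth, and there are finitely many nodes of each depth. By König's lemma, this family is closed under intersections of chains. So it has a minimal member $T$, and $T\equiv e$.

By minimality, every endomorphism $f$ of $T$ is onto. On each finite ball around the root, the powers $f^{m!}$ are eventually equal to an idempotent map. Their limit is an idempotent endomorphism, which is onto and hence is the identity. On each ball, $f$ is therefore invertible, with a power of $f$ as its inverse. So $f$ is an automorphism.

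Now let $h:G'\to T$, with $G'$ a generator for $C$. Some $e'\in E$ satisfies $e'\preceq G'\preceq T\equiv e$, so $e'=e$. Hence there is a homomorphism $s:T\to G'$, and $s\circ(h\circ s)^{-1}$ is a section of $h$. Thus $T$ is critical.

Conversely, let $T$ be critical. A generator maps to $T$, so $e\preceq T$ for some $e\in E$. Choose a generator $G\preceq e$ for $C$. The resulting homomorphism $G\to T$ has a section, so $T\preceq G\preceq e$. ∎

**Proof of Proposition 3.5.** For a node $u$ of a tree $T$, let $\tau(u)$ be the set of types having a generator that maps to $(T,u)$. An *answer at $u$* to a requirement $\exists S.D$ of $t$ is a pair $(z,t')$, where $z$ is an $S$-neighbour of $u$ and $t'\in\tau(z)$ is a witness. Then $\tau$ is the greatest assignment with the following property: if $t\in\tau(u)$, then $t\cap\Sigma_{\mathsf C}\subseteq\ell(u)$ and every requirement of $t$ has an answer at $u$. So $\tau$ is MSO-definable.

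*Claim 1. If $T$ is critical, $c$ is an $S$-child of $u$, and $x\ne c$ is an $S$-neighbour of $u$, then $\tau(c)\not\subseteq\tau(x)$.*

Suppose otherwise. Build a generator for $C$ and a homomorphism to $T$ from the root downwards, by choosing answers. The subtree $T_c$ can be entered only through an answer $(c,t')$ at $u$. We can always use $(x,t')$ instead. The resulting homomorphism misses $c$ and has no section, a contradiction.

An endomorphism $f$ satisfies $\tau(y)\subseteq\tau(f(y))$ for all $y$. By Claim 1, if it fixes a node, it fixes the children of that node. Hence critical trees are rigid.

Next, let $\beta$ be the least set of pairs such that $(u,t)\in\beta$ whenever $t\in\tau(u)$ and one of the following holds:

- (i) $\ell(u)\not\subseteq t$;
- (ii) $u$ has a child $c$ such that every requirement of $t$ has an answer $(z,t')$ at $u$ with $z\ne c$ or $(c,t')\in\beta$.

*Claim 2. We have $(u,t)\in\beta$ iff there are a generator $G$ for $t$ and a homomorphism $h:G\to(T,u)$ such that no homomorphism $s:T_u\to G$ satisfies $h\circ s=\mathrm{id}$.*

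From left to right, use induction on the definition of $\beta$. In case (i), any generator witnessing $t\in\tau(u)$ will do. In case (ii), assemble $G$ from generators for the given answers, using the induction hypothesis when $z=c$. A map $s$ as in the claim sends $c$ to a child $y$ of the root with $h(y)=c$. Since $s$ is injective and sends $u$ to the root, it sends the connected set $T_c$ into $G_y$. This contradicts the choice of $G_y$.

Conversely, suppose $(u,t)\notin\beta$ and let $h:G\to(T,u)$. Define $s$ downwards, sending $u$ to the root and maintaining $h(s(z))=z$ and $(z,\lambda(s(z)))\notin\beta$. Note that $\lambda(s(z))\in\tau(z)$. Since (i) fails, $s$ preserves the labels of $z$. The children of $s(z)$ supply answers to all requirements of its type. Since (ii) fails, for each child $c$ of $z$ there is a child $y$ of $s(z)$ with $h(y)=c$ and $(c,\lambda(y))\notin\beta$. Put $s(c)=y$. The two edges have the same role, because $h$ is a homomorphism. This proves Claim 2.

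So $T$ is critical iff some type containing $C$ belongs to $\tau(\mathrm{root})$ and no such type $t$ has $(\mathrm{root},t)\in\beta$. This is an MSO condition.

Name each node of a critical tree by the sequence of pairs (role, value of $\tau$) along its branch below the root. By Claim 1, distinct nodes get distinct names. Each isomorphism class thus has exactly one code, as a labelled subset of a fixed full tree, and the set of codes is MSO-definable. By Thm. 2.3(2), we can decide whether it is finite. If it is, we list it by repeatedly computing a regular member and excluding that member from the formula. ∎

**Proof of Lemma 3.7.** If $T$ has finite index, form the quotient by $\equiv$, with an edge between two classes whenever some representatives have one. The quotient map is a homomorphism, and $\{([u],v):u\preceq v\}$ is a simulation back to $T$.

Conversely, let $h:T\to F$ be a homomorphism and $Z$ a simulation from $F$ to $T$ relating the points. From the root downwards, build an endomorphism $g$ of $T$ with $h(u)\,Z\,g(u)$ for all $u$. By rigidity, $g$ is the identity. Hence $(T,u)\equiv(F,h(u))$ for all $u$. ∎

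**Proof of Lemma 3.9.** Let $Q$ be the finite set of subtrees of $T$ up to isomorphism, and let $q_u\in Q$ represent $T_u$. Write $q\xrightarrow{S}q'$ if the root of $q$ has an $S$-child with subtree $q'$. The new labels are the symbols $q$ and $\hat q$ for $q\in Q$.

Define the new labelling $\mu$ by putting $q\in\mu(u)$ iff $q$ maps to $(T,u)$. The symbols $\hat q$ are added inductively. If $q\in\mu(u)$, $q\xrightarrow{S}q'$, and $x$ is an $S$-neighbour of $u$, add $\hat q$ to $\mu(u)$ in either of these cases:

- **(F1)** $q'\in\mu(x)$, and $q'\xrightarrow{S^-}q''$ for some $q''\in\mu(u)$;
- **(F2)** $\hat q'\in\mu(x)$.

This labelling is MSO-definable, and hence effectively regular.

If $\hat q\in\mu(u)$, then $q$ has a non-injective homomorphism to $(T,u)$. In case (F1), redefine a homomorphism on the subtree $q'$ and then on $q''$, so that the root and a grandchild both go to $u$. In case (F2), redefine it on $q'$ by induction. Every homomorphism $T_u\to(T,u)$ extends by the identity to an endomorphism of $T$. Rigidity therefore gives
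$$\hat q_u\notin\mu(u)\quad\text{for all }u.\tag{1}$$

*Condition (T1).* If $q_c\in\mu(x)$, map $T_c$ to $(T,x)$ and fix all other nodes. This contradicts rigidity.

*Condition (T2).* Let $\mu(u)\subseteq\mu(v)$. Since $q_u\in\mu(v)$, there is a homomorphism $g:T_u\to(T,v)$. It suffices to show that $\mu(y)\subseteq\mu(g(y))$ for all $y\in T_u$. This is given for $y=u$, and every other $y$ has all its neighbours in $T_u$. Consider
$$Z=\{(q,z):q\in\mu(z)\cap Q\}\ \cup\ \{(q,g(y)):y\in T_u,\ q\in\mu(y)\cap Q\}.$$
For $(q,z)\in Z$, the root labels of $q$ hold at $z$. By the observation just made, if $q\xrightarrow{S}q'$, then $z$ has an $S$-neighbour $z'$ with $(q',z')\in Z$. Hence $q$ maps to $(T,z)$. This settles the symbols in $Q$. The symbols $\hat q$ follow by induction on their derivation, since $g$ transfers the premises of a rule applied at any $y\ne u$.

*Condition (T3).* Let $u_1$ be an $S$-child of $u_2$. Since $v_0=v_2$, the node $u_0$ is an $S^-$-child of $u_1$. By (F1), $\hat q_{u_2}\in\mu(v_2)$. Repeated use of (F2) gives $\hat q_{u_n}\in\mu(v_n)$. Now apply (1).

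Finally, the preorder on nodes is unchanged. If $u\preceq v$ in $T$, then there is a homomorphism $(T,u)\to(T,v)$, and every such homomorphism preserves the new labels. Conversely, $\mu(y)\subseteq\mu(z)$ implies $q_y\in\mu(z)$, and hence $\ell(y)\subseteq\ell(z)$. ∎

**Proof of Proposition 3.10.** We use recursion on the number of distinct values $|\ell(u)|$. Call a node *high* if $|\ell(u)|$ is not the least of these values. A *region* is a connected component of high nodes, rooted at its topmost node.

*Step 1: regions.* Regions are regular, there are finitely many up to isomorphism, and they can be computed. They inherit (T1) and (T3). They also inherit (T2), because a node whose label includes that of a high node is high. For the same reason, the restriction of $\preceq$ to a region is a simulation on that region. Thus a region of infinite index forces $T$ to have infinite index.

We test all regions recursively, and may assume that they have finite index. They are rigid by (T1). By Lemma 3.7, each is equivalent to a finite structure. We can find one by search, since equivalence between a regular tree and a given finite structure is an MSO property. Let $F$ be the disjoint union of these structures, which is empty if there are no regions. For every node $x$ of a region $H$, there is an $f$ with $(H,x)\equiv(F,f)$.

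*Step 2: $x\preceq y$ iff the path from $x$ to the root is matched by a walk from $y$.* The forward direction is clear. For the converse, we check that the pairs with the matching property form a simulation. A move from $x$ to its parent is answered by the next step of the walk. A move to a child is answered using (T2), and prepending that answer to the walk gives a matching walk for the child.

*Step 3: redundant parents.* A non-root node $u$ *forgets* its parent $p$ if, for some role $S$, the node $p$ is an $S$-neighbour of $u$ and $p\preceq c$ for an $S$-child $c$ of $u$. We show that the set of such nodes is effectively regular.

Let $u=u_0,\dots,u_n$ be the path to the root. By Step 2, $u$ forgets its parent iff this path is matched by a walk from $u$ whose first step goes to a child. We claim that this holds iff, for some $i\geq1$, a descending path $u=v_0,\dots,v_i$ matches $u_0,\dots,u_i$ and one of the following holds:

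- (a) $i=n$;
- (b) $i<n$, the step from $v_i$ to $v_{i-1}$ has the same role as that from $u_i$ to $u_{i+1}$, and $u_{i+1},\dots,u_n$ is matched by a walk in $F$ from some $f$ with $(F,f)\preceq(T,v_{i-1})$.

The condition is sufficient, since the simulation transfers the walk in (b) to $T$. For necessity, take a matching walk. If it always descends, (a) holds. Otherwise, let $v_i$ be the node where it first turns back, so that $v_{i+1}=v_{i-1}$. By (T3), all of $v_{i+1},\dots,v_n$ are high. They therefore lie in one region, and Step 1 gives (b).

Annotate each node $x$ with the set $\{f:(F,f)\preceq(T,x)\}$. This annotation is MSO-definable, so the annotated tree is effectively regular. Fix the isomorphism type of the annotated subtree at $u$. The condition above is then checked by a nondeterministic finite automaton reading the roles and labels of $u_0,\dots,u_n$. It first guesses the descending path, remembering the last two annotated subtree types, and then moves within $F$. Regular languages are closed under reversal, so the nodes that forget their parent form a computable regular set.

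*Step 4: reduction to a pushdown automaton.* We delete dominated edges, a device familiar from simulation minimisation [Bustan and Grumberg, 2003]. Let $T^\circ$ be the directed graph with an edge from each node to each of its children, and to its parent unless it forgets that parent. Label an edge $u\to x$ by $(S,\ell(x))$, where $S$ is the role of $(u,x)$. By (T1), this graph is deterministic. Let $L(u)$ be the language of label sequences of its finite walks from $u$. We claim that
$$u\equiv v\quad\text{iff}\quad\ell(u)=\ell(v)\text{ and }L(u)=L(v).\tag{2}$$

By (T1) and the definition of forgetting, the $S$-successors of a node in $T^\circ$ are pairwise incomparable, and every $S$-neighbour in $T$ is below one of them. Suppose $u\equiv v$, and let $x$ be an $S$-successor of $u$. Then $x\preceq y\preceq x'$ for some $S$-successors $y$ of $v$ and $x'$ of $u$. So $x=x'$ and $x\equiv y$. Thus $\equiv$ is a bisimulation on $T^\circ$, which gives one direction of (2).

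For the other, write $\sim$ for the relation on the right of (2). By determinism, it is a bisimulation on $T^\circ$. Suppose $x\preceq u\sim v$. Every $S$-neighbour $x'$ of $x$ then satisfies $x'\preceq u'\sim v'$ for some $S$-successors $u'$ of $u$ and $v'$ of $v$. So the composition of $\preceq$ and $\sim$ is a simulation on $T$. Since $\sim$ is symmetric, (2) follows.

Every node is reachable from the root in $T^\circ$. Hence the languages $L(u)$ are exactly the non-empty residuals of $L(\mathrm{root})$. By (2), $T$ has finite index iff $L(\mathrm{root})$ is regular.

By Step 3, the tree remains regular when we mark the nodes that forget their parent. A deterministic pushdown automaton accepts $L(\mathrm{root})$ by keeping the roles and marked subtree types of the current branch on its stack. Apply Thm. 2.3(3). ∎

**Proof of Theorem 3.6.** If $-\notin\mathbf O$, the answer is always yes. Otherwise combine Lemmas 3.7 and 3.9 with Proposition 3.10. ∎

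**Proof of Theorem 3.11.** Perform the following tests in order, and answer no if one fails.

1. Test whether there are finitely many critical trees, and compute them (Prop. 3.5).
2. Test whether each is equivalent to a finite structure (Thm. 3.6), and find such structures $F_1,\dots,F_m$ by search.
3. Test whether $m\ge1$ and every generator for $C$ is above some $F_i$ (Lemma 3.2).

Equivalent rigid trees are isomorphic. So if a complete set exists, all three tests succeed by Lemma 3.4. Conversely, if they succeed, Lemma 3.1 gives positive examples $e_i\preceq F_i$, and these form a complete set by Lemma 3.2. Apply Lemma 2.2. ∎

**Proof of Theorem 3.12.** Models of $\mathcal O$ are closed under direct products.

(1) Let $E$ be complete for the $\sqcup$-free language. Then $\prod E$ is a positive example, and every $\sqcup$-free concept true in it follows from $C$. Every concept is equivalent to a disjunction of $\sqcup$-free ones. So $\{\prod E\}$ is complete also for the language with $\sqcup$. The converse is immediate.

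(2) Write $C$ as a disjunction of satisfiable $\sqcup$-free concepts. The union of complete sets for the disjuncts is complete for $C$, so we may assume that $C$ is $\sqcup$-free.

By taking products, types are closed under intersection, and the $R$-edges of $\mathcal K$ are closed under componentwise intersection. Hence there is a least type $t_0$ containing $C$, and each requirement has a least witness. Let $F$ be $\mathcal K$ with only the edges to these least witnesses.

For every model $\mathcal I$ of $\mathcal O$, the relation $\{(t,d):t\subseteq\mathsf{tp}(d)\}$ is a simulation from $F$ to $\mathcal I$. Indeed, let $t'$ be the least witness for $\exists R.D\in t$, and let $d'$ be an $R$-successor of $d$ satisfying $D$. Then $t'\cap\mathsf{tp}(d')$ is also a witness, so $t'\subseteq\mathsf{tp}(d')$.

A generator for $C$ maps to $(F,t_0)$. Lemma 3.1 gives a positive example $e\preceq(F,t_0)$, and $\{e\}$ is complete. ∎

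**Proof of Theorem 3.13.** In this proof, form types from $\Sigma_{\mathsf C}$ and the subconcepts of $\mathcal O$ only. No requirement then uses an inverse role. Let $T_C$ be the finite tree of $C$, with $k$ nodes. A *forest* is obtained by choosing a homomorphism $\lambda$ from $T_C$ to $\mathcal K$, at any point, and identifying each node $x$ with the root of a generator for $\lambda(x)$. Lemma 3.1 holds for forests, with the same proof. Thus a concept follows from $C$ iff it holds in every forest.

The *height* of a word over $\mathbf R$ is its number of role names minus its number of inverses. The height of a node in a forest is that of any walk to it from the root. All heights exceed $-k$. A node of height at least $k$ has exactly one neighbour of smaller height, and its subtree can be replaced by any generator of the same type.

For $n\ge k$, an *$n$-stump* is the part of a forest of height at most $n$, together with its types. There are finitely many $n$-stumps, each finite. Write $\exists w.\top$ for the concept asserting a walk with role word $w$. We claim that $C$ has no finite characterisation iff
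$$\exists w.\top\text{ follows from }C\text{ for words }w\text{ of unbounded height.}\tag{3}$$

Assume (3), and let $E$ be a non-empty finite set of positive examples. Some walk from the point of $\prod E$ visits the same element at two different heights. Repeating the closed part in the appropriate direction gives a walk whose word $w$ has height below $-k$. Then $\exists w.\top$ holds throughout $E$ but in no forest. So $E$ is not complete.

If (3) fails, choose $n\ge k$ above all the heights in question. Extend each $n$-stump by a copy of $\mathcal K$, joining each node of height $n$ to the successors of its type. Each resulting finite structure receives a forest, and so lies above a positive example. Let $D$ hold in all these examples. If the tree of $D$ had a node of height $n$, the path to a first such node would map into every $n$-stump, contrary to the choice of $n$. So the whole tree of $D$ maps into every $n$-stump, and $D$ follows from $C$. The examples are therefore complete.

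It remains to decide (3). Say that a type $t$ *forces* $r\in\Sigma_{\mathsf R}^*$ if every generator for $t$ has an $r$-path from its root. Every type forces the empty word, and $t$ forces $Rr$ iff it has a requirement $\exists R.D$ all of whose witnesses force $r$. So a finite automaton reading $r$ backwards computes the set of types that force it.

Let $X$ be the set of elements of height $k$ connected to the point in the product of all $k$-stumps. We show that (3) holds iff, for some $x\in X$, infinitely many words are forced by the types of all components of $x$. This condition is decidable.

If it holds, let $u$ be the word of a walk to $x$. Every forest has a $ur$-walk for each of these words $r$, which gives (3).

Conversely, take $w$ as in (3), of height $k+m$. In a forest, a forward step from height at least $k$ followed by a backward step returns to the same node. Deleting such pairs repeatedly turns $w$ into a word $ur$, where $u$ has height $k$, no prefix of $u$ is higher, and $r\in\Sigma_{\mathsf R}^m$. Every forest has a $ur$-walk. In each $k$-stump, some endpoint of a $u$-walk must have a type forcing $r$, since otherwise we could attach generators without an $r$-path at all these endpoints. Choosing one such endpoint per stump gives an element of $X$. Since $X$ is finite and $m$ is unbounded, the condition follows. ∎

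## C Proofs of Section 4

**Proof of Lemma 4.1.** (1) Suppose $M$ accepts after $N$ steps. For positive multiples $n_0<\dots<n_{N+1}$ of $N+2$, define the probe $w(n_0,\dots,n_{N+1})$ as follows. It has $\Box$ before position $n_0$, it has $\sharp$ at $n_0,\dots,n_N$, and it has $\dashv$ at $n_{N+1}$. Between $n_i$ and $n_{i+1}$ it has the configuration of $M$ at time $N-i$, padded with blanks and tagged by $N-i$. There is room for this, because each gap has more than $N$ positions.

By Ramsey's theorem for $(N+2)$-element sets, there are $n_0<\dots<n_{N+2}$ such that
$$w=w(n_0,\dots,n_{N+1})\quad\text{and}\quad w'=w(n_1,\dots,n_{N+2})$$
have the same colour. Put $v_j=\{w_j,w'_j\}$ for $1\le j<n_{N+1}$. Then $v$ has $\{\Box,\sharp\}$ at $n_0$, followed by a final block. Between $n_i$ and $n_{i+1}$, for $1\le i\le N$, it has the step block for times $N-i$ and $N-i+1$. So $v\in V$, and $w$ stops at $v$ while $w'$ passes $v$.

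(2) Write $w\to w'$ if $w$ stops at some $v\in V'$ that $w'$ passes. Say that $w$ *displays* $c\in\Gamma^+$ at position $n$ if $w_n=\sharp$ and this letter is followed by a tagged copy of $c$ and then by $\sharp$ or $\dashv$.

*Claim. If $w\to w'$ and $w$ displays $c$ at $n$, then $c\in\mathit{Acc}$, or $w'$ displays some $c'$ at $n$ with $(c,c')\in\mathit{Step}$.*

Let $v$ witness $w\to w'$. Since $\sharp\in v_n$, a whole block of $v$ starts at position $n+1$. No letter of that block contains $\sharp$ or $\dashv$, and the block is followed by $\{\sharp\}$ or by the end of $v$. So $c$ occupies exactly this block. If it is a final block, then $c\in\mathit{Acc}$.

Otherwise it is a step block, with tags $i$ and $i+1$, say. Then $v_n$ and all later letters of $v$ that contain $\sharp$ equal $\{\sharp\}$. So if $w$ has $j$ occurrences of $\sharp$ after the block, $w'$ has $j+1$. By (P2), both $j$ and $j+1$ belong to $\{i,i+1\}$ modulo 3, which forces $j\equiv i$. Hence $w$ reads the first configuration throughout the block, and $w'$ reads the second. This proves the claim.

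Suppose $M$ rejects after $N$ steps. In a path $w_0\to w_1\to\cdots$, the probe $w_1$ displays an initial configuration, by (P3). No configuration reachable from it is accepting. By the claim, $w_{i+1}$ displays the configuration at time $i$. So no path has $N+2$ edges.

Let $W_0$ be the set of all probes, and define
$$B_j=\{v\in V':\text{some }w\in W_j\text{ stops at }v\},\qquad W_{j+1}=\{w\in W_0:w\text{ passes some }v\in B_j\}.$$
Stopping and passing are rational relations, so all these sets are regular. Each member of $W_j$ ends a path with $j$ edges, so $W_j=\emptyset$ for $j\ge N+2$. For a probe $w$, take the largest $j$ with $w\in W_j$. Then $B_j$ avoids $w$. ∎

**Proof of Lemma 4.2.** (1) Start at an element satisfying $q_0$, and follow the successors that the first inclusion supplies for the letters of $v$. If we meet an element satisfying $\mathsf{All}$, both $D_w$ and $D_{w'}$ hold. Otherwise we reach an element satisfying $H_q$ for an accepting $q$. Its witness satisfies $\dashv$, which gives $D_w$, or $\sharp\sqcap\exists R.\mathsf{Tail}$, which gives $D_{w'}$.

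(2) Start with the tree $\Xi^*$, whose nodes we call *main nodes*. Label $v$ by $\delta(q,v)$, by $p_0$, and by the members of its last letter, if any. Make two additions.

- Below each main node, attach a copy of the tree $P$, identifying the empty word with that node. Label each non-empty $z\in P$ by its automaton state and the members of its last letter.
- If $\delta(q,v)$ is accepting, give $v$ a further child, labelled $\sharp$ if $v\in B$ and $\dashv$ otherwise. Below this child, attach an infinite path whose nodes are labelled by $\mathsf{Tail}$, $\dashv$ and all of $\Gamma\times\{0\}$.

In the second case $v\in V'$, because $q$ is reachable. The result is a regular tree and a model of $\mathcal O_M$. Every node has a child, since $P$ is closed under appending the letter $\emptyset$. Identifying isomorphic subtrees gives a bisimilar finite model $e_{q,B}$.

Suppose a path from the root witnesses $D_w$. No main node satisfies $\dashv$, so the path leaves the main nodes. It cannot enter a copy of $P$, because the remaining suffix of $w$ is a probe. So it enters the further child of some $v\in V'$. If that child is labelled $\dashv$, then $w$ stops at $v$ and $v\notin B$. If it is labelled $\sharp$, then $w$ passes $v$ and $v\in B$. In either case, $B$ does not avoid $w$. ∎

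**Proof of Theorem 4.3.** No $D_w$ follows from $q_0$. Indeed, let $B$ be the finite set of words in $V'$ at which $w$ stops. Every word that $w$ passes is shorter than these. So $B$ avoids $w$, and $e_{q_0,B}$ refutes $D_w$.

Suppose $M$ accepts and $(E^+,E^-)$ characterises $q_0$. Since $q_0\sqcap D_w$ cannot fit, each $D_w$ is false in some member of $E^+$. Colour $w$ by such a member. Lemmas 4.1(1) and 4.2(1) give a contradiction.

Now suppose $M$ rejects. We construct a complete set $E_C$ for every $\mathcal{EL}$ concept $C$, over any signature. By Lemma 2.2 this suffices, since $\mathcal{EL}_\bot$ concepts containing $\bot$ are unsatisfiable.

*States of the first automaton.* Let $E_q$ consist of $e_{q,B_0},\dots,e_{q,B_m}$, with the sets from Lemma 4.1(2), and one further example. This example has two elements, both labelled by $\Lambda\cup\{\mathsf{All}\}$ and both with an $R$-edge to the second. The first is its point and also satisfies $q$.

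Let $D$ hold throughout $E_q$. Comparing the names used in these examples shows that every conjunct of $D$ is $\top$, or $q$, or $\exists R.D'$ with $D'$ over $\Lambda$ and $R$. In the tree of such a conjunct $\exists R.D'$, consider the sequence of label sets along each path from the root, omitting the root. If one of these sequences is not in $P$, the conjunct implies some $D_w$, and so fails in some $e_{q,B_j}$. Hence they all belong to $P$, and the conjunct follows from $p_0$. It also follows from $\mathsf{All}$, and therefore from $q$.

*Other concept names.* The inclusions reachable from any other name $A$ contain no disjunction. Unfolding them gives a regular tree that is a model of $\mathcal O_M$ and maps to every pointed model of $\mathcal O_M$ and $A$. Its finite quotient forms a complete set.

*Compound concepts.* Let
$$C=A_1\sqcap\dots\sqcap A_k\sqcap\exists R_1.C_1\sqcap\dots\sqcap\exists R_n.C_n,$$
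where $k,n\ge0$. For each choice of $e_i\in E_{A_i}$ and $f_j\in E_{C_j}$, take their disjoint union and add a fresh point. Give it the labels and outgoing edges of the points of all $e_i$, and an $R_j$-edge to the point of each $f_j$. This is a model of $\mathcal O_M$, because all left-hand sides are names and all right-hand sides are preserved by simulations. Let $E_C$ consist of these examples.

If a concept does not follow from $C$, it has a conjunct $D$ that does not, where $D$ is a name or has the form $\exists S.D'$. Then $D$ follows from no $A_i$, and in the second case $D'$ follows from no $C_j$ with $R_j=S$. Choose each $e_i$ to refute $D$, and each such $f_j$ to refute $D'$. The resulting example refutes $D$. So $E_C$ is complete. ∎

**Proof of Theorem 4.4.** In each case we extend $\mathcal O_M$ to an ontology $\mathcal O'$, and let $\Sigma$ be the signature of $\mathcal O'$. We show that $q_0$ has a finite characterisation if $M$ rejects and has none if $M$ accepts. Recursive inseparability then gives the result.

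Let $e_1$ be a single element with an $R$-loop, satisfying all names in $\Sigma$. It is a positive example in both cases. By induction, a $\sqcup$-free and negation-free concept true in $e_1$ contains neither $\bot$ nor a restriction $\ge k$ with $k\ge2$.

(1) Add $\top\sqsubseteq\exists R.\top$. All examples used for $q_0$ in the proof of Thm. 4.3 are still models. So the accepting case is unchanged, and in the rejecting case $q_0$ has a finite characterisation w.r.t. $\mathcal{EL}[\Sigma]$ under $\mathcal O'$.

Add to it the positive examples $e_1$ and $e_2$, where $e_2$ extends $e_1$ by an edge to an unlabelled element with an $R$-loop. Let $D$ fit, and consider an innermost subconcept $\forall R.D'$ of $D$. If $D'$ contains a concept name, then $\forall R.D'$ is false at both elements of $e_2$. Both elements have successors, so $D$ is false there too, a contradiction. Thus $D'$ contains no name, and $\forall R.D'$ is equivalent to $\top$ under $\mathcal O'$. Repeating this argument shows that $D$ is equivalent to an $\mathcal{EL}$ concept, and hence to $q_0$.

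(2) For a fresh name $U$, add $\top\sqsubseteq\exists R^-.U$ and $U\sqsubseteq\Sigma_{\mathsf C}\sqcap\exists R.U$. Extend each example used for $q_0$ by an element that satisfies all names and has an $R$-edge to every element, including itself. This gives a model of $\mathcal O'$, and preserves the truth values of $\mathcal{EL}$ concepts at the old elements. Again the accepting case is unchanged, and in the rejecting case $q_0$ has a finite characterisation w.r.t. $\mathcal{EL}[\Sigma]$.

Add $e_1$ to it. Every fitting concept is now an $\mathcal{ELI}$ concept, reading $\ge1$ as $\exists$. Under $\mathcal O'$, every $\mathcal{ELI}[\Sigma]$ concept follows from $U$, so every subconcept $\exists R^-.D'$ is equivalent to $\top$. A fitting concept is therefore equivalent to an $\mathcal{EL}$ concept, and hence to $q_0$. ∎

## D Proofs of Main Theorems

**Proof of Theorem 1.1.** Item 1 is Thm. 3.11, and undecidability in item 2 follows from Thm. 4.4. Suppose the total size of a smallest characterisation, when one exists, had a computable bound. We could then test all sets of positive examples up to that size, and one example more, for completeness by Lemma 3.2. By Lemma 2.2, this would decide characterisability. ∎

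**Proof of Theorem 1.2.** By Thm. 4.3, $\mathcal{EL}$ admits finite characterisations under $\mathcal O_M$ if $M$ rejects, and does not if $M$ accepts. This proves item 1. Item 2 follows by Prop. 5.1. ∎

**Proof of Theorem 1.3.** Item 1 follows from Thm. 3.12 and Thm. 3.11. Item 2 follows from Thm. 3.11, Thm. 3.13 and Thm. 4.4(1). ∎

## E Repercussions for Learnability

**Proof of Proposition 5.1.** We follow the argument given for the ontology-free case in [ten Cate et al., 2024]. Suppose a learner exists, and record the labelled examples in its run on a target $C$. Any concept that fits them produces the same run and the same output, and so is equivalent to $C$ under $\mathcal O$. The recorded examples are thus a finite characterisation.

Conversely, suppose that every concept has a finite characterisation. By Lemmas 2.2 and 3.2, one can be computed by search. The learner enumerates the concepts over $\Sigma$, computes a characterisation of each, and queries its examples. It outputs the first concept for which all answers agree with the labels. This happens at the latest when it reaches the target, and the output is equivalent to the target. ∎
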